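# Small Simple Models for Sparse Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded satisfiability for PCTL searches for simple Markov chains, which toss only fair coins and obtain other probabilities from hidden states. We ask how many states it takes to implement a given rational, bisimulation-minimal Markov chain in this way, when hidden states may be shared. We define an arithmetic invariant, the graded height, whose logarithm $h$ is a lower bound. Suppose that the chain has $k$ states, that each state has at most $d$ successors, that any two states have at most $d$ common predecessors, and that all non-zero probabilities are at least $\delta$. We prove that $h+O_d(k\log(2+h/k)+k\log(1/\delta))$ states then suffice. The gap to $h$ is unbounded already for two-state chains with probabilities bounded away from zero. For $d=3$, the optimum is NP-hard to approximate within some constant factor.

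## 1 Introduction

The satisfiability problem for PCTL is undecidable, even over finite Markov chains [6]. Bertrand, Fearnley and Schewe [4] introduced a decidable variant, which asks for a *simple* model with at most $b$ states. Every random choice in a simple model is the toss of a fair coin. Other probabilities are produced by *hidden* states, which the formula cannot observe, but which count towards the bound $b$.

They show that every finite rational chain has a simple implementation, by following the binary expansions of its probabilities. This leaves open what the bound $b$ measures. A period of the expansion of $a/q$ can have almost $q$ digits, and a hidden state that was built for one transition may be of use to many others. We therefore study the following question.

"How many states does a simple implementation of a given Markov chain need?"

The answer is known for a single coin. Building on Knuth and Yao [8], Zhou, Chen and Bruck [15] show that a bias with reduced denominator $q$ takes exactly $\lceil\log_2 q\rceil$ fair splitters. Wang [14] obtains this in the language of Reznick's mediated sets [13], together with the same lower bound for one distribution on any number of outcomes. For several distributions, Blanco and Martínez-Antón [5] give an integer program, and an upper bound that adds up the costs of separate constructions. There is also an analogy with computing integer linear forms by additions and subtractions. There, Morgenstern's determinant bound [11] is asymptotically tight for matrices of fixed size, by a theorem of Kochergin [9]. A Markov chain cannot subtract, however, and this causes most of our difficulties.

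**Results**

We introduce the *graded height* of a chain. It accounts for the integer relations between the rows of the transition matrix, and for the fact that a row can only use hidden states whose outcomes lie within its support. Its logarithm is a lower bound on the number of states. For sparse chains whose non-zero probabilities are bounded away from zero, we match this bound up to an error that, per state of the chain, is logarithmic in the cost per state (Theorem 8). The leading constant is 1, and the estimate is uniform in the number of states.

The key step is to produce a vector together with its negative for little more than the price of one. For example, two coins with biases $a/q$ and $1-a/q$ in $[\frac14,\frac34]$ need only $\log_2 q+O(\log\log q)$ states together. We prove that this error term cannot be replaced by a constant (Theorem 10).

Finally, the size of a smallest model of a formula is hard to approximate [4, Proposition 9], because the formula can contain a Boolean satisfiability problem. We show that hardness within a constant factor persists when the chain is given explicitly and only its implementation has to be chosen (Theorem 11).

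## 2 Preliminaries

We write $\log$ for $\log_2$. Vectors are rows, $e_i$ is a unit vector, and $E_i$ is the $i$-th row of a matrix $E$. The norm $\|E\|$ of a matrix is its largest absolute row sum.

### 2.1 Simple Markov chains

All Markov chains are finite and labelled, and have an initial state. A chain is *rational* if its transition probabilities are rational. It is *reduced* if all states are reachable and no two are bisimilar. Finite chains are bisimilar if, and only if, they satisfy the same PCTL formulas [3].

▶ **Definition 1** (Simple Markov chain [4]). A chain is *simple* if its transition probabilities lie in $\{0,\frac12,1\}$ and its states are divided into *real* and *hidden* ones, such that the initial state is real and every state can reach a real state.

A simple chain *induces* a chain on its real states, which moves from each real state to the next real state visited. PCTL formulas are evaluated in the induced chain. For a reduced rational chain $\mathcal M$, let $\mathsf{size}(\mathcal M)$ be the least number of states of a simple chain whose induced chain is bisimilar to $\mathcal M$.

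### 2.2 Networks

▶ **Definition 2** (Network). A *network* has finitely many *nodes* and finitely many *exits*, which are points of a real vector space. Each node has two outgoing edges, possibly with the same head, and can reach an exit. The *value* $x_v$ of $v$ is the expected exit reached by a fair random walk from $v$. The network *computes* the values of its nodes and exits.

The values are the unique solution of the equations $2x_v=x_{v'}+x_{v''}$, where $v'$ and $v''$ are the successors of $v$. Networks can be composed. If one network computes the images of the exits of a second network under an affine map, then attaching the second to the first computes the images of all its values.

Let $Q$ be the matrix of transition probabilities within any set of nodes. It is non-negative and has spectral radius below 1, so

$$0<\det(I-Q)=\exp\Big(-\sum_{j\ge1}\operatorname{tr}(Q^j)/j\Big)\le1. \tag{1}$$

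For a rational stochastic matrix $P$ with $k$ columns, let $\mathsf{net}(P)$ be the least number of nodes of a network with exits $e_1,\dots,e_k$ that computes all rows of $P$.

▶ **Lemma 3.** *If $\mathcal M$ is a reduced rational chain with $k$ states and transition matrix $P$, then $\mathsf{net}(P)\le\mathsf{size}(\mathcal M)\le\mathsf{net}(P)+k$.*

**Proof.** Take a simple implementation without unreachable states. Each real state $s$ is bisimilar, in the induced chain, to a unique state $i(s)$ of $\mathcal M$, and every state of $\mathcal M$ occurs. Redirect every edge that enters a real state $s$ to the exit $e_{i(s)}$. Then $s$ has value $P_{i(s)}$.

Conversely, given a network, turn each exit $e_i$ into a real state with the label of $i$. Lead both of its edges to the node or exit with value $P_i$. ◀

The next lemma is the tree of Knuth and Yao [8] with a restart, as in [15].

▶ **Lemma 4** (Mixing). *A convex combination of $m$ computed values, whose coefficients have common denominator $q$, can be computed with $O(m\log 2q)$ further nodes.*

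**Proof.** Let the coefficients be $a_i/q$, and let $n=\lceil\log q\rceil$. Build a binary tree with one leaf of depth $j$ for each digit $2^{-j}$ in the expansions of the numbers $a_i/2^n$ and $(2^n-q)/2^n$. The leaves for $a_i$ lead to the $i$-th value, and the other leaves lead back to the root. ◀

### 2.3 Heights

For a finite set $X\subseteq\mathbb Q^m$, let $\langle X\rangle$ be the subgroup that it generates in $(\mathbb Q/\mathbb Z)^m$. The *height* $H(E)$ of a rational $r\times m$ matrix is the order of the group generated by its rows. Equivalently, it is the index in $\mathbb Z^r$ of the *relation lattice* $\{u\in\mathbb Z^r\mid uE\in\mathbb Z^m\}$.

▶ **Lemma 5.** *For each $r$ there is a constant $\gamma$ with the following property. Every sublattice of $\mathbb Z^r$ of finite index $H$ has a basis matrix $U$, and there are integers $n_i\ge0$, such that $\sum_i n_i\le\log H+O_r(1)$ and $\bar U=\operatorname{diag}(2^{-n_i})\,U$ satisfies $\|\bar U\|\le1$ and $\|\bar U^{-1}\|\le\gamma$. In particular, $\|U^{-1}\|\le\gamma$.*

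**Proof.** A reduced basis satisfies $\prod_i\|U_i\|_2\le2^{r(r-1)/4}H$ [10]. Put $n_i=\lceil\log\|U_i\|_1\rceil$. This gives the bound on $\sum n_i$, and it gives $\|\bar U\|\le1$. The cofactors of $\bar U$ are bounded, and $|\det\bar U|=H/2^{\sum n_i}$ is bounded away from zero. ◀

## 3 Setting and problem statement

Let $q$ be a large prime. Consider three distributions with denominator $q$, whose non-zero entries are at least $\frac14$. Let the first have support $\{1,2\}$ and the second have support $\{2,3\}$. Modulo integer vectors, the third is then an integer combination of these two, whether its support is $\{1,2,3\}$ or $\{1,3\}$. The height is $q^2$ in both cases.

The costs differ, however. In the first case, our construction produces all three distributions with about $2\log q$ nodes. In the second case, the third distribution must never reach exit 2, so no useful node can be shared, and $3\log q$ nodes are needed. This suggests measuring the height one support at a time.

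▶ **Definition 6** (Graded height). Let $X$ be a finite set of rational distributions on $\{1,\dots,k\}$. For $F\subseteq\{1,\dots,k\}$, let $X_{\subseteq F}$ and $X_{\subsetneq F}$ consist of the members whose support is a subset, respectively a proper subset, of $F$. Put

$$h_F(X)=\big[\langle X_{\subseteq F}\rangle:\langle X_{\subsetneq F}\rangle\big].$$

The *graded height* $H^*(P)$ is the minimum of $\prod_F h_F(X)$ over all such sets $X$ that contain the rows of $P$.

Adding the members of $X$ in order of increasing support size shows that $H(P)\le H^*(P)$. Equality holds if $P$ is positive. If every row has at most two non-zero entries, then $H^*(P)$ is the product, over all pairs $F$, of the least common denominator of the rows with support $F$.

In general, auxiliary distributions help. If $p$ has denominator $q$, then the rows $(\frac p2,\frac{1-p}2,\frac12,0)$ and $(\frac p2,\frac{1-p}2,0,\frac12)$ alone give the product $4q^2$. Adding $(p,1-p,0,0)$ lowers it to $4q$.

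▶ **Definition 7** (Sparse chain). A chain is *$d$-sparse* if every state has at most $d$ successors, and any two distinct states have at most $d$ common predecessors.

Every chain with $k$ states is $k$-sparse, so our main theorem also covers all transition graphs of a fixed size.

▶ **Theorem 8.** *Let $\mathcal M$ be a rational chain with $k$ states and transition matrix $P$, and let $h=\log H^*(P)$. Then $\mathsf{net}(P)\ge h$. If $\mathcal M$ is $d$-sparse and its non-zero probabilities are at least $\delta$, then*

$$\mathsf{net}(P)\le h+O_d\big(k\log(2+h/k)+k\log(1/\delta)\big).$$

*If $\mathcal M$ is reduced, then the same statements hold for $\mathsf{size}(\mathcal M)$.*

For fixed $d$, the optimum is therefore $(1+o(1))h$ whenever $h/k\to\infty$ and $\log(1/\delta)=o(h/k)$. Translating between networks and simple chains as in Lemma 3, we obtain an interpretation of the bound in bounded satisfiability.

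▶ **Corollary 9.** *If a PCTL formula has a simple model with $b$ states, $k$ of them real, then it has a rational $k$-state model of graded height at most $2^b$. Conversely, if it has such a rational model that is $d$-sparse and has non-zero probabilities at least $\delta$, then it has a simple model with $b+O_d(k\log(2+b/k)+k\log(1/\delta))$ states.*

Neither logarithm in the error term can be replaced by a constant. Let $\mathcal M_p$ have two differently labelled states, each of which stays put with probability $p\in(0,1)$ and otherwise moves to the other state. Its graded height is the reduced denominator of $p$.

▶ **Theorem 10.**
1. *For $q\ge2$, we have $\mathsf{size}(\mathcal M_{1/q})\ge2\log q-2$.*
2. *If rationals $p_i\in(0,1)$ with reduced denominators $q_i$ converge to an irrational number, then $\mathsf{size}(\mathcal M_{p_i})-\log q_i\to\infty$.*

The reason for the second part is that the two rows add up to an integer vector. In a network of nearly $\log q_i$ nodes, this relation forces a bounded integer flow through every node. We show in Appendix A that the values of such networks can only accumulate at rational numbers.

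The choice of auxiliary distributions in Definition 6 can encode a vertex cover. This gives the following result, which we prove in Appendix B.

▶ **Theorem 11.** *There are $\varepsilon>0$ and a finite set of rationals such that it is NP-hard to approximate $\mathsf{size}(\mathcal M)$ within the factor $1+\varepsilon$, for reduced 3-sparse chains with probabilities in this set.*

## 4 The lower bound

We apply the determinant argument of [14, 15] to each support separately. Take a network that computes the rows of $P$, and let $X$ be its set of values. Let $V_F$ be the set of nodes whose value has support exactly $F$, and let $Q_F$ be the transition matrix within $V_F$.

The successors of a node in $V_F$ have values supported in $F$. The quotient $\langle X_{\subseteq F}\rangle/\langle X_{\subsetneq F}\rangle$ is generated by the values of $V_F$. In this quotient, exits and values of smaller support vanish. Hence the generators satisfy the relations given by the rows of the integer matrix $2(I-Q_F)$. By (1),

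$$h_F(X)\le\det\big(2(I-Q_F)\big)\le2^{|V_F|}.$$

The sets $V_F$ are disjoint, so multiplying these inequalities gives $H^*(P)\le2^{\mathsf{net}(P)}$.

## 5 The construction

To imitate subtraction, we keep each vector available together with its negative. A *signed network* in $\mathbb R^m$ is a network with the exits $0,\pm e_1,\dots,\pm e_m$.

### 5.1 A vector and its negative

An $n$-bit vector can be computed digit by digit along a path of about $n$ nodes. A second path for its negative would double the cost. Instead, we add shortcuts to the first path, so that only $O(\log n)$ of its values are needed to recover the negative.

▶ **Lemma 12.** *Let $n\ge1$ and $\theta\in2^{-n}\mathbb Z^m\cap[-1,1]^m$. A signed network with $n+O_m(\log 2n)$ nodes computes both $\theta/(45m)$ and $-\theta/(45m)$.*

**Proof.** Scale the exits by $15m$, so that the goal is to compute $\pm\theta/3$. By Lemma 4, any point of $[-15,15]^m$ with denominator $q$ now costs $O_m(\log 2q)$ nodes. We first compute all integer points of this cube, at cost $O_m(1)$.

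*The shortcuts.* Divide the positive integers into consecutive intervals $I_0,I_1,\dots$ of lengths

$$s_0=1,\qquad s_{\ell+1}=1+s_\ell+\lfloor s_\ell/2\rfloor.$$

Then $s_\ell\ge(3/2)^\ell$. Let $f_\ell$ be the first element of $I_\ell$. Let $\alpha$ map $I_\ell$ bijectively onto the $s_\ell$ elements that follow $f_{\ell+1}$. Let $\beta$ map $I_\ell$ two-to-one onto the last $\lfloor s_\ell/2\rfloor$ elements of $I_{\ell+1}$, except that one element is sent to $\infty$ if $s_\ell$ is odd.

*The path.* Put $J=\lceil n/3\rceil$. We look for vectors $y_j\in[-1,1]^m$ with $y_1=\theta$ such that

$$b_j:=8y_j-4y_{\alpha(j)}-2y_{\beta(j)}-y_{j+1}\in\mathbb Z^m\qquad(1\le j\le J), \tag{2}$$

where $y_j=0$ for $J<j\le\infty$. To find them, define scalars by $\lambda_j=0$ for $j>J$, by $\lambda_J=\frac18$, and by

$$8\lambda_j=4\lambda_{\alpha(j)}+2\lambda_{\beta(j)}+\lambda_{j+1}\qquad(j<J).$$

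By downward induction, $8^{J-j+1}\lambda_j$ is an odd integer. Since $\theta\in8^{-J}\mathbb Z^m$, there is an $a\in\mathbb Z^m$ with $\lambda_1a\equiv\theta\pmod{\mathbb Z^m}$. Take $y_1=\theta$, and for $2\le j\le J$ take any $y_j\in[-1,1]^m$ that is congruent to $\lambda_ja$. Then (2) holds, and $\|b_j\|_\infty\le15$.

We compute $y_J,\dots,y_1$ in turn, with three nodes each: average $y_{j+1}$ with $b_j$, average the result with $y_{\beta(j)}$, and average that with $y_{\alpha(j)}$. This takes $3J\le n+2$ nodes.

*The negative.* Put $\omega_j=(4/7)^\ell$ for $j\in I_\ell$, and let $I_L$ be the interval containing $J$. Expand $\sum_{j\le J}\omega_jb_j$ by (2). For $i\le J$ in $I_\ell$, the coefficient of $y_i$ is

- $8$, if $i=1$;
- $8(4/7)^\ell-(4/7)^{\ell-1}=\frac{25}4(4/7)^\ell$, if $i=f_\ell$ and $\ell\ge1$;
- $7(4/7)^\ell-4(4/7)^{\ell-1}=0$ otherwise, because $i$ then has either one preimage under $\alpha$ or two under $\beta$.

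With $O(L)$ nodes, we compute $z_{L+1}=0$ and $z_\ell=\frac37y_{f_\ell}+\frac47z_{\ell+1}$ for $\ell=L,\dots,1$. Then $z_1=\frac34\sum_{\ell=1}^L(4/7)^\ell y_{f_\ell}$, and therefore

$$\rho:=24\theta+25z_1=3\sum_{j\le J}\omega_jb_j.$$

The first expression shows that $\|\rho\|_\infty\le49$, and the second shows that $7^L\rho$ is integral. Hence $-\rho/47$ can be computed directly from the exits with $O_m(L+1)$ nodes. Finally,

$$\tfrac13\theta=\tfrac13y_1+\tfrac23\cdot0,\qquad -\tfrac13\theta=\tfrac{25}{72}z_1+\tfrac{47}{72}(-\rho/47).$$

Since $L=O(\log 2n)$, the lemma follows. ◀

### 5.2 Matrices

We now spend one path on each short relation between the rows of a matrix, and use feedback to solve these relations.

▶ **Lemma 13.** *For all $m,r$ and every power of two $C\ge2$, there is a positive integer $K$ with the following property. For every rational $r\times m$ matrix $E$ with entries in $[-C,C]$, a signed network with*

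$$\log H(E)+O_{m,r,C}\big(\log\log 4H(E)\big)$$

*nodes computes all the vectors $\pm E_i/K$.*

**Proof.** Apply Lemma 5 to the relation lattice of $E$. Put $K_0=45(m+r)$, $T=\lceil4K_0\gamma\rceil$, $K=TC$ and $\hat E=E/K$. Round the entries of $T\bar U$ to obtain an integer matrix $W$. Since $\|W-T\bar U\|\le r\le T/(2\gamma)$, the matrix $W$ is invertible, and

$$\|W^{-1}\|\le2\gamma/T\le1/(2K_0).$$

The vector

$$\theta_i=\big(\bar U_iE/C,\ \ W_i-T\bar U_i\big)$$

lies in $[-1,1]^{m+r}$. Its denominator divides $2^{n_i}C$, because $U_iE$ is integral. For each $i$, take the network of Lemma 12 that computes $\pm\theta_i/K_0$. Together, these networks have $\log H(E)+O(\log\log 4H(E))$ nodes.

Consider the linear map $\Phi(\xi,\zeta)=\xi+\zeta\hat E$ from $\mathbb R^{m+r}$ to $\mathbb R^m$. It satisfies $\Phi(\theta_i)=W_i\hat E$. Label every node with the image of its value under $\Phi$. The output nodes get the labels $\pm z_i$, where $z_i=W_i\hat E/K_0$. We have

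$$\hat E_j=\sum_iK_0(W^{-1})_{ji}\,z_i.$$

So $\hat E_j$ and $-\hat E_j$ are convex combinations of $0$ and the vectors $\pm z_i$, with weight at least $\frac12$ on $0$. The denominators divide $\det W$, which is bounded. Lemma 4 therefore adds nodes labelled $\pm\hat E_j$ at constant cost. Redirect the edges that enter the exits $\pm e_{m+j}$ to these new nodes.

Only the exits $0,\pm e_1,\dots,\pm e_m$ remain. Every node can reach one of them, because the new nodes labelled $\pm\hat E_j$ can reach $0$. The labels satisfy all the averaging equations, so they are the values. ◀

### 5.3 Supports

Let $P$ be $d$-sparse. Fix a set $X$ that attains $H^*(P)$, and write $h_F=h_F(X)$. A *face* is a set of at least two states that is contained in the support of some row. There are at most $2^dk$ faces, and each is contained in at most $d2^d$ faces.

For a face $F$, let $c_F$ be the uniform distribution on $F$. Let $\Gamma_F$ be the group of rational vectors that are supported in $F$, have coordinate sum zero, and reduce modulo $\mathbb Z^k$ to an element of $\langle X_{\subseteq F}\rangle$. Let $Z_F$ be its subgroup of integer vectors, and put

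$$\Gamma_F^-=Z_F+\sum_{\text{faces }F'\subsetneq F}\Gamma_{F'}.$$

For $x\in X_{\subseteq F}$ and $i\in F$, we have $x-e_i\in\Gamma_F$. Reduction modulo $\mathbb Z^k$ thus maps $\Gamma_F$ onto $\langle X_{\subseteq F}\rangle$ and $\Gamma_F^-$ onto $\langle X_{\subsetneq F}\rangle$, in both cases with kernel $Z_F$. Hence $[\Gamma_F:\Gamma_F^-]=h_F$.

Call a vector $w$ *short* if $\|w\|_\infty\le d$. Every element of $\Gamma_F$ is congruent modulo $Z_F$ to a short one, since all but one of its coordinates can be moved into $[0,1)$.

▶ **Lemma 14.** *For all $j\le d$ and $r$, there is a positive integer $K$, depending only on $d,j,r$, with the following property. Suppose that at most $r$ short vectors $w\in\Gamma_F$ are requested for each face $F$ with $|F|\le j$. Then a network with exits $e_1,\dots,e_k$ computes all the points $c_F\pm w/K$, and its number of nodes is at most*

$$\sum_{\text{faces }F,\ |F|\le j}\big(\log h_F+O_{d,r}(\log\log 4h_F)\big).$$

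**Proof.** We use induction on $j$, for all $r$ simultaneously. There is nothing to prove for $j=1$. Below, "bounded" means bounded in terms of $d$ and $r$.

Let $F$ be a face of size $j$. Let $W$ be the matrix of its requests, padded with zero rows to $r$ rows. The lattice $\{u\in\mathbb Z^r\mid uW\in\Gamma_F^-\}$ has index at most $h_F$. Let $U$ be its basis from Lemma 5. We can write

$$UW=\sum_{\text{faces }F'\subsetneq F}Y_{F'}+Z,$$

where the rows of $Y_{F'}$ are short vectors of $\Gamma_{F'}$, and the rows of $Z$ lie in $Z_F$.

Fix $i_0\in F$, and let $G$ have the rows $e_i-e_{i_0}$ for $i\in F\setminus\{i_0\}$. Then $Z=Z'G$, where $Z'$ consists of the corresponding columns of $Z$. Stack the matrices $Y_{F'}$ and $G$ into one matrix $Y$, which has a bounded number of rows. We obtain

$$W=EY,\qquad E=U^{-1}(I\mid\cdots\mid I\mid Z').$$

The entries of $E$ are bounded, because those of $U^{-1}$ and of $U^{-1}Z=W-U^{-1}\sum Y_{F'}$ are. Since $UE$ is integral, $H(E)\le|\det U|\le h_F$.

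For every face $F$ of size $j$, add the rows of $Y_{F'}$ to the requests of $F'$. Each smaller face now has at most $r(1+d2^d)$ requests. The induction hypothesis serves them all, with some constant $K'$.

For each $F$ of size $j$, we next compute $c_F$ and the points $c_F\pm y/(dK')$ for all rows $y$ of $Y$, at bounded cost. For a row of $G$, these are distributions with bounded denominators. For a row of $Y_{F'}$, we apply Lemma 4 to

$$c_F\pm\frac y{dK'}=\frac1d\Big(c_{F'}\pm\frac y{K'}\Big)+\Big(c_F-\frac1dc_{F'}\Big),$$

where the last bracket is a non-negative combination of exits with bounded denominators.

The points just computed are the images of the exits of a signed network under the affine map $\xi\mapsto c_F+\xi Y/(dK')$. Attach the network of Lemma 13 for $E$, using one constant $K''$ for all faces of size $j$. It computes the points $c_F\pm W_i/K$, where $K=dK'K''$, with $\log h_F+O(\log\log 4h_F)$ nodes.

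Finally, we rescale the original requests of each smaller face $F'$ from $K'$ to $K$ by mixing with $c_{F'}$. This has bounded cost per face. ◀

### 5.4 The chain

We can now prove the upper bound of Theorem 8. Let $K$ be the constant of Lemma 14 for $j=r=d$, and put $T=\lceil(K+d)/\delta\rceil$.

A row with one non-zero entry is an exit. Let $p$ be any other row, let $F$ be its support, and fix $i_0\in F$. Choose $z\in Z_F$ such that $w=T(p-e_{i_0})-z$ is short, and request $w$ at $F$. Each face receives at most $d$ requests, so Lemma 14 computes $c_F+w/K$. Now

$$p=\frac KT\Big(c_F+\frac wK\Big)+\Big(p-\frac wT-\frac KTc_F\Big).$$

The last bracket is supported in $F$, where its entries are at least $\delta-(d+K)/T\ge0$. It equals $e_{i_0}+z/T-Kc_F/T$, so its denominator divides $T|F|$. By Lemma 4, the row $p$ costs $O_d(\log(2/\delta))$ further nodes.

It remains to add up the costs in Lemma 14. We have $\sum_F\log h_F\le h$, and there are at most $2^dk$ faces. By concavity,

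$$\sum_{\text{faces }F}\log\log 4h_F\le2^dk\log(2+h/k).$$

This proves the bound on $\mathsf{net}(P)$, and Lemma 3 transfers both bounds to $\mathsf{size}(\mathcal M)$. ◀

## 6 Conclusion

For sparse chains whose non-zero probabilities are not too small, the size of a smallest simple implementation is governed by the graded height. The bound in bounded satisfiability thus limits the arithmetic complexity of a model, as well as its number of real states. The constants in our construction grow quickly with $d$, and we make no claim about its performance on small instances.

Two questions remain. For $\mathcal M_p$ with $p\in[\frac14,\frac34]$ of denominator $q$, the worst-case gap to $\log q$ is unbounded and at most $O(\log\log q)$, but we do not know its order. Also, very small probabilities can change the leading term, and we do not have an invariant that accounts for them.

## A Proof of Theorem 10

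By Lemma 3, it suffices to consider networks that compute $(p,1-p)$ and $(1-p,p)$.

**Proof of part 1.** Take a simple path from the node with first coordinate $1/q$ to the exit $e_1$. Along an edge, the first coordinate at most doubles. The path therefore has at least $\log q-1$ nodes with first coordinate below $\frac12$. By symmetry, at least as many nodes have first coordinate above $\frac12$. ◀

For part 2 we need a lemma on repeated averaging. Its contraction step is a standard feature of products of projections; compare [2]. For a non-empty $S\subseteq\{1,\dots,T\}$, let $\Pi_S$ be the orthogonal projection of $\mathbb R^T$ that replaces the coordinates in $S$ by their mean.

▶ **Lemma 15.** *For fixed $T$, the limit of any convergent sequence of finite products of matrices $\Pi_S$ is a rational matrix.*

**Proof.** We use induction on the family $\mathcal S$ of sets that may occur. The empty family is trivial. Let $Z$ be the space of vectors that are constant on each connected component of the hypergraph $\mathcal S$. Each factor fixes $Z$ pointwise and preserves $Z^\perp$.

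Call a product *complete* if it uses every member of $\mathcal S$. We claim that complete products contract $Z^\perp$ by a uniform factor. Let $M$ be complete, let $x\in Z^\perp$, and put $\epsilon^2=\|x\|_2^2-\|xM\|_2^2$ with $\epsilon\ge0$. By Pythagoras, each factor moves the current vector by at most $\epsilon$. It therefore averages coordinates that differ by at most $2\epsilon$.

Sort the coordinates of $x$, and split them into groups at all gaps larger than $2\epsilon$. Each group spans an interval of length at most $2T\epsilon$. Inductively, no factor involves two groups, and each coordinate stays in the interval of its group. As $M$ is complete, each component lies within one group. Since $x$ has mean zero on each component, $\|x\|_\infty\le2T\epsilon$. This gives

$$\|xM\|_2^2\le\big(1-1/(4T^3)\big)\|x\|_2^2,$$

as claimed.

Cut each product of the sequence greedily into minimal complete segments and an incomplete remainder. If the number of segments is unbounded, then the limit is the orthogonal projection onto $Z$, which is rational.

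Otherwise, pass to a subsequence on which this number is constant. Each segment is a product over a proper subfamily, followed by one more factor. The remainder is also a product over a proper subfamily. On a further subsequence, the subfamilies and the extra factors are constant, and all these partial products converge. Their limits are rational by induction. ◀

**Proof of part 2.** Suppose that, for some constant $e$ and infinitely many $i$, there is a network for $p_i$ with at most $\log q_i+e$ nodes. We show that $\lim p_i$ is rational. Below, "bounded" means bounded in terms of $e$.

Fix one such network and drop the index $i$. Let $v_1$ and $v_2$ be nodes with the values $(p,1-p)$ and $(1-p,p)$, and delete all nodes that neither can reach. Let $V$ be the set of remaining nodes and $Q$ its transition matrix. Put $\Lambda=2(I-Q)$ and $\eta=\det(I-Q)$.

*Step 1: an integer flow.* The group $\mathbb Z^V/\mathbb Z^V\Lambda$, which is the sandpile group of the network [7], has order $2^{|V|}\eta$. The map $u\mapsto\sum_vu_vx_v$ is a homomorphism from this group to $(\mathbb Q/\mathbb Z)^2$, and its image has at least $q$ elements. Hence $\eta\ge2^{-e}$. By (1), the kernel has some order $t\le2^e$.

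The vector $u=e_{v_1}+e_{v_2}$ lies in the kernel. So $tu=f\Lambda$ for some $f\in\mathbb Z^V$. We have $f=\frac t2g$, where $g=u(I-Q)^{-1}$ gives the total expected number of visits by two walks started at $v_1$ and $v_2$. All entries of $g$ are positive, so $f\ge1$ and $g\ge2/t$.

Each entry of $(I-Q)^{-1}$ is at most the diagonal entry in its column. By Cramer's rule and (1), this is at most $1/\eta$. Hence $f\le t/\eta$.

*Step 2: a bounded set meets all cycles.* Let $\sigma$ choose one outgoing edge at each node, uniformly and independently. By the matrix-tree theorem, $\sigma$ has no cycle with probability $\eta$.

For $S\subseteq V$, call an edge with tail in $S$ *$S$-escaping* if following $\sigma$ from its head reaches an exit without meeting $S$. This depends only on the choices outside $S$. Let $N_S$ be the number of such edges.

Let $\mathrm{esc}(v)$ be the probability that a random walk from $v\in S$ never returns to $S$. Each of the two walks has at most one last visit to $S$, so $\sum_{v\in S}g(v)\,\mathrm{esc}(v)\le2$. The probability that an edge is $S$-escaping is at most the probability that a random walk from its head avoids $S$. Therefore

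$$\mathbb E[N_S]\le2\sum_{v\in S}\mathrm{esc}(v)\le2t. \tag{3}$$

Call a node *critical* if it lies on a cycle of $\sigma$, and following $\sigma$ from the head of its unchosen edge reaches an exit. If this cycle is $C$, then that edge is $C$-escaping. A given cycle $C$ belongs to $\sigma$ with probability $2^{-|C|}$, independently of $N_C$. By (3) and (1), the expected number of critical nodes is at most

$$2t\sum_C2^{-|C|}\le2t\sum_{j\ge1}\operatorname{tr}(Q^j)/j=2t\ln(1/\eta). \tag{4}$$

Now fix any cycle $C$ of the network, and put $\kappa=4t/\eta$. By (3) and Markov's inequality, with probability at least $\eta/2$ the choice $\sigma$ is acyclic and $N_C\le\kappa$. Take such a $\sigma$. One at a time, switch the nodes of $C$ that choose a $C$-escaping edge to their edge in $C$, and stop as soon as a cycle appears.

A cycle must appear, because a path from $C$ to an exit leaves its last node in $C$ by a $C$-escaping edge. The first cycle passes through the node switched last, and that node is now critical. The resulting choice $\sigma'$ has the same $C$-escaping edges as $\sigma$, and differs from $\sigma$ only at their tails. So each $\sigma'$ arises from at most $2^\kappa$ choices $\sigma$. It follows that $C$ contains a critical node with probability at least $\eta2^{-\kappa-1}$.

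Comparing with (4), the number of node-disjoint cycles is bounded. By [12], for each $n$ there is an $n'$ such that every digraph without $n$ node-disjoint cycles has a set of at most $n'$ nodes that meets all cycles. Hence a bounded set $J\subseteq V$ meets all cycles. We include $v_1$ and $v_2$ in $J$.

*Step 3: reduction to averaging.* Replace each edge leaving a node $v$ by $f(v)$ parallel copies. Since $f\Lambda=tu$, each node outside $J$ has as many incoming as outgoing copies. Pair these arbitrarily. As $V\setminus J$ is acyclic, the copies form $T=2\sum_{v\in J}f(v)$ paths, and $T$ is bounded. Each path starts in $J$ and ends in $B=J\cup\{e_1,e_2\}$.

For a node $v$, let $\pi_v$ be the distribution of the first element of $B$ that a walk from $v$ visits after time 0. Label each path with the point mass at its end. Process the nodes outside $J$, successors first, and then the nodes of $J$. To process $v$, replace the labels of the paths that leave $v$ by their mean. Half of these paths use each edge of $v$, so by induction the new label is $\pi_v$.

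There is thus a product $M$ of matrices $\Pi_S$ with the following property. For $v\in J$, any path $a$ starting at $v$, and $w\in B$, the probability $\pi_v(w)$ is the sum of the entries $M_{ab}$ over the paths $b$ that end at $w$.

Put $R=(\pi_v(w))_{v,w\in J}$. Then

$$p=\sum_{w\in J}(I-R)^{-1}_{v_1w}\,\pi_w(e_1). \tag{5}$$

The entries of $(I-R)^{-1}$ are expected numbers of visits, so they are at most $2^e$ by Step 1.

*Step 4: the limit.* Pass to a subsequence of the networks on which, after renaming, $T$, $J$, $v_1$ and the endpoints of the paths are the same, and on which $M$ converges. By Lemma 15, the limits of the $\pi_v$ with $v\in J$ are rational. The inverses $(I-R)^{-1}$ are bounded, so the limit of $I-R$ is invertible. By (5), the limit of $p_i$ is rational, a contradiction. ◀

## B Proof of Theorem 11

**Proof.** There is a constant factor above 1 within which it is NP-hard to approximate the size $\tau$ of a minimum vertex cover of a cubic graph [1]. Let such a graph have $m$ edges, so that $m/3\le\tau\le m$. Fix a large prime $q$, independent of the graph.

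Our chain has an absorbing state for each vertex, and one further absorbing state $0$. For each edge $uv$, it has a state $a_{uv}$ with successors $\{u,v\}$ and a state $b_{uv}$ with successors $\{0,u,v\}$. Their transition probabilities are fixed multiples of $1/q$ that are at least $\frac14$.

To make these states reachable, we add states $t_1,\dots,t_{2m}$, of which $t_1$ is initial. The state $t_j$ moves with probability $\frac12$ each to $t_{j+1}$ and to the $j$-th of the states $a_{uv},b_{uv}$, where $t_{2m+1}=0$. All states have different labels. The chain is reduced and 3-sparse, and it has $\Theta(m)$ states. We claim that

$$q^{m+\tau}\le H^*(P)\le4^mq^{m+\tau}. \tag{6}$$

For the upper bound, let $X$ consist of the rows and, for each vertex $v$ in a minimum cover, a distribution with support $\{0,v\}$ and denominator $q$. The pairs $\{u,v\}$ and these pairs $\{0,v\}$ contribute $q^{m+\tau}$, and the rows of the $t_j$ contribute $4^m$. Two distributions with denominator $q$, supported on different pairs within $\{0,u,v\}$, generate all zero-sum elements of $(\frac1q\mathbb Z/\mathbb Z)^{\{0,u,v\}}$. Hence $h_{\{0,u,v\}}(X)=1$ for each edge.

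For the lower bound, take any admissible $X$ and any edge $uv$. The row of $a_{uv}$ shows that $q$ divides $h_{\{u,v\}}$. Multiplying the row of $b_{uv}$ by $h_{\{0,u,v\}}$ gives an element of $\langle X_{\subsetneq\{0,u,v\}}\rangle$. In this group, the coordinate at state $0$ is annihilated by $h_{\{0,u\}}h_{\{0,v\}}$. Hence $q$ divides at least one of $h_{\{0,u\}}$, $h_{\{0,v\}}$ and $h_{\{0,u,v\}}$.

Choose one vertex from each set of these forms whose index is divisible by $q$. The chosen vertices cover all edges, so there are at least $\tau$ such sets. Together with the $m$ pairs $\{u,v\}$, this proves (6).

By (6) and Theorem 8,

$$\mathsf{size}(\mathcal M)=(m+\tau)\log q+O(m\log\log q),$$

with an absolute implied constant. Since $m\le3\tau$, approximating $\mathsf{size}(\mathcal M)$ within $1+\varepsilon$ approximates $\tau$ within $1+O(\varepsilon+\log\log q/\log q)$. This is NP-hard if $q$ is large enough and $\varepsilon$ is small enough. ◀
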